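# Online Pandora's Box for Batched and Ensembled LLM Cascading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni, Chen and Wei (2026) model an LLM cascade as a contextual Pandora's Box problem in which a query reveals an output, but only a deployed output is rated. They leave open batching under latency budgets, ensembling, and nonparametric models. We study all three for $A$ boxes that are independent given the context, with values and costs in $[0,1]$.

We first find the exact limit of reservation indices. With $L$ rounds of parallel queries, a decision-maker who knows the reward function, the indices and the mean costs has minimax regret $\gamma_L$ per period, in the worst case over $A$. Here $\gamma_1=1/e$, $\gamma_2\approx0.264$ and $\gamma_L\sim2/L$.

We then give one deterministic policy with regret $O(A\sqrt{T\log N\log T})$ over $T$ periods against the optimal adaptive policy. It allows adversarial contexts and any query protocol whose feasibility does not depend on the outputs. The payoff may be any known function that is nondecreasing, convex and 1-Lipschitz in the value of each deployed output, provided each deployed output is rated. We assume that the reward function lies in one finite class, and that exceedance probabilities and mean costs are described by another. The product of the two class sizes is $N$. The classes need no further structure, and the rate is minimax optimal up to logarithmic factors. The guarantee is statistical: the policy enumerates the classes and solves a dynamic program.

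## 1. Introduction

A firm that buys text from several Large Language Model (LLM) APIs must decide how many outputs to purchase for each request. A cascade (Chen et al. 2025) buys them one at a time and stops when one looks good enough. Belloni, Chen and Wei (2026) connect this practice to the Pandora's Box problem of Weitzman (1979). Their model has *output-mediated feedback*: a query returns an output whose value is unknown, and a noisy reward is observed only if that output is deployed. They learn a shared reward function and one reservation index per API. Under generalized linear models, a curvature condition and an anti-concentration condition, they obtain $\widetilde O(\sqrt T)$ regret.

Sequential querying is often too slow. A system with a latency budget sends several queries at once and can afford only a few rounds. It may also combine several outputs. Belloni et al. close by asking how learning should work with these richer actions, and with nonparametric or neural models.

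Two obstacles arise. First, the optimal policy is no longer an index policy. Whether two APIs belong in the same batch depends on the distributions of their values. Second, these are distributions of a quantity that is never observed directly. Most outputs in a batch are discarded without a rating, and the rated ones were chosen because they looked good. One could deploy outputs at random to collect labels. However, $n$ such deployments cost order $n$ and give accuracy $n^{-1/2}$, which points to regret of order $T^{2/3}$.

We measure the first obstacle exactly and show that the second does not change the $\sqrt T$ rate.

### 1.1. Our Contributions

Throughout, boxes are independent given the context, and values and costs lie in $[0,1]$.

First, we determine the price of latency (Theorem 2). The worst-case loss from restricting Weitzman's search to $L$ parallel rounds is an explicit constant $\gamma_L$. When the reward function is known, a policy that uses only indices, mean costs and observed values attains this constant. With sufficiently many boxes, no learner can guarantee less from that information, even against the best $L$-round policy. A correctly specified index model therefore cannot ensure sublinear regret under a latency budget.

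Second, and this is our main result, we give a single learning policy for batching and ensembling (Theorem 3). It models the reward function, the mean costs, and the probability that a box's value exceeds each level. These may come from arbitrary finite classes, and the outputs themselves are not modeled. The regret is $O(A\sqrt{T\log N\log T})$, whatever the number of rounds, the batch sizes or the number of deployed outputs. Feasibility must not depend on the outputs, each deployed output must be rated, and the payoff must be nondecreasing, convex and 1-Lipschitz in each value separately. We need no curvature, anti-concentration or eluder-dimension condition. Infinite classes are handled through covering numbers.

Third, we show that this rate is optimal up to logarithmic factors, in the worst case over classes and protocols (Theorem 4).

### 1.2. Related Literature

The closest work is Belloni et al. (2026), from which we take the feedback model and the idea of separating errors on queried boxes from errors on deployed outputs. Their bound for sequential search is $\widetilde O([d+A(m+\sqrt{md})]\sqrt T)$, where $d$ and $m$ are the dimensions of the reward and index models. Modeling the index directly goes back to Atsidakou et al. (2024). Our exceedance model neither implies nor follows from an index model, and Theorem 2 explains why a different model is needed.

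A second line of work learns stochastic optimization problems when a query reveals the value itself. Liu et al. (2025) treat Pandora's Box with a contextual location model. Agarwal et al. (2024) and Hu and Ghuge (2026) treat general monotone problems, and Harada et al. (2026) go beyond monotonicity. Our one-box-at-a-time comparison follows this literature. Model-based methods (Foster et al. 2021) allow richer observations, but applying them directly would require a class of distributions over outputs.

Search in batches is studied by Morgan and Manning (1985) and Chade and Smith (2006), and recently by Dughmi et al. (2026) and Jacobson et al. (2026). The value $\gamma_1=1/e$ reflects the familiar correlation gap (Agrawal et al. 2012). We are not aware of an earlier determination of $\gamma_L$ for general $L$.

Our estimator draws on several known ideas. Fitting one binary regression per level is distribution regression (Chernozhukov et al. 2013). Rewarding optimistic hypotheses inside exponential weights follows Zhang (2022). Chase and Mehalel (2024) obtain deterministic exploration by raising the weight of dissenting experts. Appel and Kosoy (2025) let partially specified hypotheses bet against a forecast. The new step here couples the estimates of the reward function and the value distributions, so that the distributions can be learned from outputs that are never rated.

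### 1.3. Notations

We write $[n]=\{1,\dots,n\}$, $y^+=\max\{y,0\}$, and $\mathbb I\{\cdot\}$ for an indicator. Logarithms are natural unless a base is shown. The *excess function* of a random variable $V\in[0,1]$ is $G(s)=\mathbb E(V-s)^+$ for $s\in[0,1]$. It determines the law of $V$.

A function on $[0,1]^n$ is *regular* if it is nondecreasing, convex and 1-Lipschitz in each coordinate separately. A regular function of one variable can be written as
$$\varphi(v)=\varphi(0)+\int(v-s)^+\,m(ds).\tag{1}$$
Here $m$ is the measure on $[0,1)$ whose distribution function is the right derivative of $\varphi$. Its mass is at most one.

## 2. Model

There are $A$ boxes and $T$ periods. At the start of period $t$, the decision-maker (DM) observes a context $x_t$ and a protocol $\mathcal T_t$, defined below. Both may depend arbitrarily on the past.

Given the past and $(x_t,\mathcal T_t)$, the output-cost pairs $(\omega_{at},c_{at})$ are independent across boxes, with unknown laws $p_a(\cdot\mid x_t)$. Costs lie in $[0,1]$ and have means $\bar c_a(x_t)$. Querying box $a$ reveals its pair and incurs its cost.

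The *value* of the output is $V_{at}=\mu^*(x_t,\omega_{at})\in[0,1]$, where $\mu^*$ is an unknown reward function. If the output is deployed, the DM observes a rating $r_{at}\in[0,1]$. Conditional on the past, $(x_t,\mathcal T_t)$, and all outputs and costs of the period, this rating has mean $V_{at}$.

**Definition 1.** A *protocol* is a finite rooted tree with the following data.

- Each node $\nu$ carries the set $S(\nu)\subseteq[A]$ of boxes queried so far. The set is empty at the root and nondecreasing along every path.
- Moving from $\nu$ to a child $\nu'$ queries the batch $S(\nu')\setminus S(\nu)$ simultaneously. The batch may be empty.
- Each leaf $\ell$ carries a deployed set $D(\ell)\subseteq S(\ell)$ and a known regular payoff $\Psi_\ell:[0,1]^{D(\ell)}\to\mathbb R$.

The DM walks from the root to a leaf, choosing each child from what has been observed so far.

**Remark 1.** Singleton batches with $\Psi_\ell(v)=v_a$ give the sequential cascade. The *$L$-round protocol* allows at most $L$ batches of any size, followed by the deployment of one queried output or of an outside option worth zero. Limits on batch size and precedence constraints remove branches. A known latency charge for a sequence of batches is a constant in $\Psi_\ell$.

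Ensembles are covered as well. A weighted sum of values with weights in $[0,1]$ is regular. If deployed outputs are correct independently with probabilities $v_a$, then the probability that at least one, a majority, or all of them are correct is multilinear and regular.

### 2.1. DM's Problem and Regret

If period $t$ ends at leaf $\ell$, write $S_t=S(\ell)$ and $D_t=D(\ell)$. The utility is
$$Y_t=\Psi_\ell\big((V_{at})_{a\in D_t}\big)-\sum_{a\in S_t}c_{at}.$$
Let $\mathrm{OPT}_t$ be the largest conditional expected utility of a policy that follows $\mathcal T_t$ and knows $\mu^*$ and all the laws. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E[\mathrm{OPT}_t-Y_t].$$

The reservation index $\sigma_a$ solves $\mathbb E(V_a-\sigma_a)^+=\bar c_a$. A small example shows what it misses. Two boxes each cost $0.2$. One always has value $0.8$, and the other has value $0$ or $1$ with equal probability. Both indices equal $0.6$. In one round, the oracle queries the first box and earns $0.6$. A DM who cannot tell the boxes apart earns $0.45$ by querying one and $0.5$ by querying both.

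## 3. Policy and Algorithm

We start with full information. Fix a protocol, excess functions $G=(G_a)$ and mean costs $\bar c=(\bar c_a)$. For a vector $v$ of values of the boxes in $S(\nu)$, define
$$
\begin{aligned}
Q(\ell,v)&=\Psi_\ell(v_{D(\ell)})&&\text{at a leaf},\\
Q(\nu,v)&=\max_{\nu'}\Big\{\mathbb E\,Q\big(\nu',(v,V_B)\big)-\sum_{a\in B}\bar c_a\Big\}&&\text{otherwise}.
\end{aligned}\tag{2}
$$
The maximum is over children $\nu'$, with $B=S(\nu')\setminus S(\nu)$, and the $V_a$ are independent with excess functions $G_a$. Let $\mathrm{Val}(G,\bar c)$ be the value at the root.

**Proposition 1.** *The optimal expected utility is $\mathrm{Val}(G,\bar c)$, and every $Q(\nu,\cdot)$ is regular. For any other excess functions $\widetilde G$ and costs $\tilde c$,*
$$\mathrm{Val}(G,\bar c)\le\mathrm{Val}(\widetilde G,\tilde c)+\sum_a\Big[\sup_s\big(G_a(s)-\widetilde G_a(s)\big)^++(\tilde c_a-\bar c_a)^+\Big].\tag{3}$$

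Our policy runs a separate learner for each box. Before any query, the learner supplies a planning excess function $\widetilde G_{at}$, a planning cost $\tilde c_{at}\in[0,1]$, and a rule that turns the output $\omega_{at}$ into a *score* $U_{at}\in[0,1]$.

> **Algorithm 1 (Policy framework).** In each period $t$:
>
> 1. Observe $x_t$ and $\mathcal T_t$. Obtain $\widetilde G_{at}$, $\tilde c_{at}$ and the scoring rule from each learner.
> 2. Solve (2) for $(\widetilde G_t,\tilde c_t)$, and call the solution $\widetilde Q$.
> 3. Walk down the tree. At each node, move to a maximizing child in (2), using scores in place of values and a fixed tie-breaking rule.
> 4. Deploy at the leaf and observe the ratings.
> 5. Update each learner with its own box's observations and the measure $m_{at}$ defined below.

### 3.1. Regret Decomposition

Suppose box $a$ is queried in the batch $B$ that leads from $\nu$ to $\nu'$. Define
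$$\varphi_{at}(v)=\mathbb E\,\widetilde Q\Big(\nu',\big((U_{bt})_{b\in S(\nu)},\ (U_{bt})_{b\in B,\,b<a},\ v,\ (\widetilde V_b)_{b\in B,\,b>a}\big)\Big),$$
where the expectation is only over independent $\widetilde V_b$ drawn from the planning laws. This function is regular. Let $m_{at}$ be its measure in (1), and put $m_{at}=0$ if $a$ is not queried. Thus $m_{at}$ records the levels at which the plan relies on box $a$.

Let $G_{at}$ be the true excess function given $x_t$, and set
$$\delta_{at}=\sup_s\big(G_{at}(s)-\widetilde G_{at}(s)\big)^+,\qquad O_{at}=\int\big[\widetilde G_{at}(s)-(U_{at}-s)^+\big]\,m_{at}(ds).$$

**Theorem 1 (Regret decomposition).** *On every sample path of Algorithm 1,*
$$
\begin{aligned}
\mathrm{OPT}_t-Y_t\le{}&\sum_a\big[\delta_{at}+O_{at}+\mathbb I\{a\in D_t\}(U_{at}-V_{at})^+\big]\\
&+\sum_a\big[(\tilde c_{at}-\bar c_a(x_t))^++\mathbb I\{a\in S_t\}(c_{at}-\tilde c_{at})\big].
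\end{aligned}\tag{4}
$$
*Given the past and $(x_t,\mathcal T_t)$, the pair $(\mathbb I\{a\in S_t\},m_{at})$ is independent of $(\omega_{at},c_{at})$.*

The first line of (4) contains three errors: the plan underrates a box, the plan expects higher scores than it receives, or a deployed output is scored too high. The term $O_{at}$ is observable, and it may be negative. The protocol now enters only through $m_{at}$ and the two indicators, so one learner can serve every protocol.

## 4. Results under Known Reward Function

We first ask how far reservation indices alone can go. Consider the $L$-round protocol with $\mu^*$ known and positive mean costs, and omit $t$. Let $\mathrm{OPT}^{(L)}$ be its optimal value. Let $\mathrm{OPT}^{(\infty)}$ be the optimal value with no limit on the number of rounds.

For $w\in(0,1]$, define
$$b_0(w)=1-w,\qquad b_k(w)=w\log\Big(1+\frac{b_{k-1}(w)}w\Big),\qquad \gamma_L=\max_{w\in(0,1]}b_L(w).\tag{5}$$
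Then $\gamma_1=1/e$, $\gamma_2\approx0.264$ and $\gamma_3\approx0.212$.

The following *budget policy* allots the budget $b_k(w)$ to a round when $k$ rounds remain.

1. Discard the boxes with $\sigma_a\le0$, and stop if none remains. Number the rest so that $\sigma_1\ge\sigma_2\ge\cdots$.
2. Choose $w\in(0,1]$ such that
$$\sum_{a:\,1-\sigma_a<w}\bar c_a\ \le\ \sum_{k=1}^Lb_k(w)\ \le\sum_{a:\,1-\sigma_a\le w}\bar c_a.\tag{6}$$
3. Put $B_0=0$ and $B_j=B_{j-1}+b_{L-j+1}(w)$ for $j\in[L]$. With $C_a=\bar c_1+\dots+\bar c_a$, draw independent points $\xi_a$ uniformly from $[C_{a-1},C_a)$. Assign box $a$ to round $j$ if $\xi_a\in[B_{j-1},B_j)$.
4. Run the rounds in order. Stop once the best value seen is at least the index of the next unqueried box, or after round $L$. Deploy the best output seen, if there is one.

**Theorem 2 (Exact price of latency).** *Fix $L\ge1$ and $\varepsilon>0$.*

*(i) A solution of (6) exists, and the budget policy earns at least $\mathrm{OPT}^{(\infty)}-\gamma_L$ in expectation. In particular, its regret is at most $\gamma_L$ per period.*

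*(ii) Some instance has $\mathrm{OPT}^{(\infty)}-\mathrm{OPT}^{(L)}\ge\gamma_L-\varepsilon$.*

*(iii) There are a number of boxes $A$ and constants $\sigma,c$ with the following property. For every $T$ and every learning policy that knows $\mu^*$, $\sigma$ and $c$, some instance in which all indices equal $\sigma$ and all costs equal $c$ has $\mathrm{Reg}_T\ge(\gamma_L-\varepsilon)T$.*

*Moreover, $L\gamma_L\to2$ as $L\to\infty$.*

By (i) and (ii), knowing the full distributions does not improve the worst-case guarantee against sequential search. By (iii), competing with the best $L$-round policy requires a model of more than the index.

## 5. Results under Unknown Reward Function

We now return to general protocols and unknown $\mu^*$. Say that $h^\circ$ is a *$\zeta$-approximation* of $h$ if $h-\zeta\le h^\circ\le h$ everywhere.

**Assumption 1.** The DM has a finite class $\mathcal M$ of functions of $(x,\omega)$ and a finite class $\mathcal P$ of functions of $x$, all with values in $[0,1]$. For some $\zeta\ge0$:

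1. $\mathcal M$ contains a $\zeta$-approximation $f^\circ$ of $\mu^*$.
2. For every box $a$ and level $u>0$, $\mathcal P$ contains a $\zeta$-approximation of $x\mapsto\mathbb P(V_{at}\ge u\mid x_t=x)$.
3. For every box $a$, $\mathcal P$ contains a $\zeta$-approximation of $1-\bar c_a(x)$.

Write $N=|\mathcal M||\mathcal P|$. Exact realizability is the case $\zeta=0$. The approximating function may change freely with the box and the level, so the value distributions need not have a parametric shape.

Fix $\eta\in(0,1/32]$, and let
$$K=\lceil1/\eta\rceil,\qquad J=\lfloor\log_2(1/(2\eta))\rfloor.$$
Then $J\ge4$, $\eta2^J\le1/2$ and $2^{-J}<4\eta$. Split $[0,1)$ into cells $I_k=[(k-1)/K,k/K)$, and let $k(u)$ be the index of the cell containing $u$. We describe the learner for one box in one period, omitting $a$ and $t$.

### 5.1. Scoring Outputs

The learner keeps a weight $w(f,k,g)$ for each $f\in\mathcal M$, $k\in[K]$ and $g\in\mathcal P$, initially one. The triple stands for the claim that $f$ is the reward function and that $f(x,\omega)\ge k/K$ with probability at least $g(x)$. Define
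$$Z(f,k)=\frac1{|\mathcal P|}\sum_gw(f,k,g),\qquad W(f)=\prod_{k=1}^KZ(f,k)^{1/K},\qquad\Phi=\frac1{|\mathcal M|}\sum_fW(f),$$
and the probability distributions
$$\pi(f)=\frac{W(f)}{\sum_{f'}W(f')},\qquad P_k(f,g)=\pi(f)\,\frac{w(f,k,g)}{\sum_{g'}w(f,k,g')}.$$
All levels share the marginal $\pi$. Because $W$ is a geometric mean, the $K$ levels together will cost $\log|\mathcal P|$ rather than $K\log|\mathcal P|$.

The score of an output is
$$U=\min\big\{y\in[0,1]:\ \mathbb E_{f\sim\pi}(f(x,\omega)-y)^+\le4\eta\big\}.\tag{7}$$
The constraint holds with equality when $U>0$. This is Weitzman's equation, applied to the DM's uncertainty about the value of a given output.

### 5.2. Estimating Value Distributions

For $j=0,\dots,J$, let $e_j(u)$ be the upper $2^{-j}$-quantile of the claimed exceedance probabilities:
$$e_j(u)=\max\big\{y:\ P_{k(u)}(g(x)\ge y)\ge2^{-j}\big\}.$$
Define
$$H(s)=\max\Big\{0,\ \max_{0\le j\le J}\Big[\int_s^1e_j(u)\,du-7\eta2^j\Big]\Big\},\tag{8}$$
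and let $j(s)$ be the smallest inner maximizer. The planning excess function $\widetilde G$ is the greatest convex minorant of $H$ on $[0,1]$.

Thus a group of hypotheses with weight $2^{-j}$ can raise the plan, after a margin of $7\eta2^j$ is deducted from its claim. The margin is matched to the score. By (7), a group of this weight can value an output above $U$ by at most $4\eta2^j$ on average. The remaining $3\eta2^j$ pays for the variance of testing the claim.

Hypotheses whose claims the plan ignores receive a *bonus*. For $0\le j<J$, let
$$d_j=e_{j+1}-e_j\ge0,\qquad s_j=\min\Big\{s\in[0,1]:\int_s^1d_j(u)\,du\le7\eta2^{j+1}\Big\},$$
and put
$$\beta(u,g)=\sum_{j=0}^{J-1}d_j(u)\,\mathbb I\{u\ge s_j,\ g(x)>e_j(u)\}+\mathbb I\{g(x)>e_J(u)\}.$$
The next lemma shows that the bonus covers the shortfall of the plan at all levels at once, yet is small on average.

**Lemma 1.**

*(a) $\widetilde G$ is the excess function of a finitely supported law on $[0,1]$.*

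*(b) For all $g_1,\dots,g_K\in\mathcal P$ and $s\in[0,1]$,*
$$\int_s^1g_{k(u)}(x)\,du\le H(s)+7\eta+\int_0^1\beta(u,g_{k(u)})\,du.$$

*(c) $0\le\beta\le2$ and $\int_0^1\mathbb E_{P_{k(u)}}\beta(u,g)\,du\le(14J+4)\eta$.*

Hypotheses on which the plan relied must bet on their claims. Given the measure $m$ from Section 3.1, their *stakes* are
$$z(u,g)=\eta\int_{[0,u]}\mathbb I\{H(s)>0\}\,h_{j(s)}(u,g)\,m(ds),\qquad h_j(u,g)=\frac{\mathbb I\{g(x)\ge e_j(u)\}}{P_{k(u)}(g'(x)\ge e_j(u))}.$$
Let $\iota=\mathbb I\{\text{the output is deployed and }U>0\}$ and $y(f)=\iota\,(f(x,\omega)-U)^+$. Define
$$
\begin{aligned}
X(u,f,g)={}&z(u,g)\big[\mathbb I\{f(x,\omega)\ge k(u)/K\}-g(x)\big]\\
&+y(f)\Big[\frac{r-f(x,\omega)}4+\eta\Big]+\eta\,\beta(u,g).
\end{aligned}\tag{9}
$$
At the end of every period, the weights are updated by
$$w(f,k,g)\leftarrow w(f,k,g)\exp\Big(K\int_{I_k}X(u,f,g)\,du\Big).\tag{10}$$

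The first term of (9) vanishes unless the box is queried, and the second vanishes unless its output is deployed. The update therefore uses only observed data. In the first term, each candidate $f$ labels the output for itself, so no rating is needed.

**Lemma 2.** *Let $\Phi'$ be the value of $\Phi$ after the update. On every sample path,*
$$\log(\Phi'/\Phi)\le-\eta\,O-\eta\,\iota\,(U-r)+(17J+9)\eta^2.$$

The total weight thus falls when the plan or the score is too high. In contrast, the correct hypotheses do not lose their bets in expectation, and they collect a bonus when the plan is too low. Comparing the two effects gives the following bound.

**Proposition 2.** *Under Assumption 1, for every box $a$,*
$$\sum_{t=1}^T\mathbb E\big[\delta_{at}+O_{at}+\mathbb I\{a\in D_t\}(U_{at}-V_{at})^+\big]\le\frac{\log N}\eta+(17J+17)\eta T+3\zeta T.$$

### 5.3. Estimating Costs

Costs are observed on querying, so a simpler rule suffices. Keep a distribution $\lambda$ on $\mathcal P$, initially uniform, and set
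$$\kappa=\min\big\{y\in[0,1]:\mathbb E_{g\sim\lambda}(g(x)-y)^+\le4\eta\big\},\qquad\tilde c=1-\kappa.$$
Let $\iota'=\mathbb I\{\text{the box is queried and }\kappa>0\}$. At the end of every period, multiply $\lambda(g)$ by $e^{X'(g)}$ and renormalize, where
$$X'(g)=(g(x)-\kappa)^+\Big[\iota'\,\frac{1-c-g(x)}4+\eta\Big].$$

**Proposition 3.** *Under Assumption 1, for every box $a$,*
$$\sum_{t=1}^T\mathbb E\big[(\tilde c_{at}-\bar c_a(x_t))^++\mathbb I\{a\in S_t\}(c_{at}-\tilde c_{at})\big]\le\frac{\log N}\eta+5\eta T+\zeta T.$$

### 5.4. Regret Analysis under Unknown Reward Function

**Theorem 3.** *In the model of Section 2, suppose Assumption 1 holds. Algorithm 1 with the learners above satisfies*
$$\mathrm{Reg}_T\le A\Big[\frac{2\log N}\eta+23\,\eta T\log_2\frac1\eta+4\zeta T\Big].$$
*For $N,T\ge2$ and $\eta=\min\{1/32,\sqrt{\log N/(T\log T)}\}$,*
$$\mathrm{Reg}_T=O\big(A\sqrt{T\log N\log T}+A\zeta T\big).$$

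For infinite classes, take a sup-norm cover of radius $\zeta/2$ and replace each member $h$ by $(h-\zeta/2)^+$. This produces $\zeta$-approximations. The choices $\zeta=1/T$ and $\zeta=T^{-1/(p+2)}$ give the two parts of the next result.

**Corollary 1.** *Suppose Assumption 1 holds with $\zeta=0$ for possibly infinite classes. Let $N(\epsilon)$ be the product of their sup-norm covering numbers at radius $\epsilon$.*

*(a) If $\log N(\epsilon)=O(q\log(1/\epsilon))$, then regret $\widetilde O(A\sqrt{qT})$ is attainable.*

*(b) If $\log N(\epsilon)=O(\epsilon^{-p})$, then regret $\widetilde O(AT^{(p+1)/(p+2)})$ is attainable.*

Part (a) applies to any models that are Lipschitz in $q$ bounded parameters, including neural networks with bounded weights and inputs. With bounded generalized linear models of dimension $d$ for rewards, and of dimension $m$ for exceedance probabilities and costs, it gives $\widetilde O(A\sqrt{(d+m)T})$.

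**Remark 2.** Solving (2) may be expensive. Suppose a planner, after seeing $(\widetilde G_t,\tilde c_t)$, keeps only some root-to-leaf paths and loses at most $\varepsilon$ in planning value. Running Algorithm 1 on this subtree adds at most $\varepsilon T$ to the bound. Indeed, (3) applies to the full tree and identity (11) below applies to the subtree.

Finally, the rate cannot be improved beyond logarithmic factors, even for the simplest protocol.

**Theorem 4.** *Let $A\ge50$, $M\ge1$ and $T\ge A^2M$. Consider the protocol that queries one box and deploys its output. There are classes with $|\mathcal M|=1$ and $|\mathcal P|=A^M+2$ such that every policy has*
$$\mathrm{Reg}_T\ge A\sqrt{MT}/200$$
*on some instance satisfying Assumption 1 with $\zeta=0$. This is $\Omega(A\sqrt{T\log N/\log A})$.*

## 6. Conclusion

Under a budget of $L$ rounds, reservation indices and mean costs leave a worst-case loss of exactly $\gamma_L$ per request. Modeling exceedance probabilities removes this loss. With independent boxes, regular payoffs and Assumption 1, batching and ensembling have the same worst-case regret as routing to a single API, up to logarithmic factors. This holds although only deployed outputs are rated.

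Three questions remain open. Our ensembling result needs a rating for each deployed output, and does not cover a single rating for a synthesized answer. Our protocols cannot depend on realized response times. Our learner enumerates its classes, and an implementation through regression oracles would be needed at scale.

## Appendix A. Proofs for Section 3

**Proof of Proposition 1.** By independence, unqueried boxes keep their laws after any history within the period. Backward induction then shows that the best expected final payoff, net of future costs, from node $\nu$ with values $v$ is $Q(\nu,v)$. Regularity is preserved by maxima, by adding constants, and by integrating out coordinates.

Let $\delta_a=\sup_s(G_a(s)-\widetilde G_a(s))^+$ and $\epsilon_a=\delta_a+(\tilde c_a-\bar c_a)^+$. By (1), every regular $\varphi$ satisfies
$$\mathbb E\varphi(V_a)-\mathbb E\varphi(\widetilde V_a)=\int(G_a-\widetilde G_a)\,dm\le\delta_a.$$
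We claim that $Q(\nu,v)\le\widetilde Q(\nu,v)+\sum_{a\notin S(\nu)}\epsilon_a$. This is clear at the leaves. At an inner node, apply the claim at each child $\nu'$. Then replace $V_a$ by $\widetilde V_a$ in the regular function $\widetilde Q(\nu',\cdot)$, and $\bar c_a$ by $\tilde c_a$, for one $a\in B$ at a time. Each replacement loses at most $\epsilon_a$. Maximizing over children proves the claim, and at the root it is (3). ∎

**Proof of Theorem 1.** Omit $t$. Suppose the policy moves from $\nu$ to $\nu'$ with batch $B$. Since $\nu'$ attains the maximum in (2), telescoping over $B$ in increasing order gives
$$\widetilde Q(\nu,U_{S(\nu)})=\widetilde Q(\nu',U_{S(\nu')})-\sum_{a\in B}\tilde c_a+\sum_{a\in B}\big[\mathbb E\varphi_a(\widetilde V_a)-\varphi_a(U_a)\big].$$
By (1), the last bracket equals $O_a$. Summing along the path,
$$\mathrm{Val}(\widetilde G,\tilde c)=\Psi_\ell(U_D)-\sum_{a\in S}\tilde c_a+\sum_aO_a.\tag{11}$$
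Regularity gives $\Psi_\ell(U_D)-\Psi_\ell(V_D)\le\sum_{a\in D}(U_a-V_a)^+$. Combining this with (3) and (11) proves (4).

The policy selects the batch containing $a$, if there is one, before seeing the pair of box $a$. The function $\varphi_a$ uses only scores of other boxes. Hence $\mathbb I\{a\in S\}$ and $m_a$ are functions of the past, $(x,\mathcal T)$ and the other outputs. The independence claim follows. ∎

## Appendix B. Proof of Theorem 2

**Part (i).** If no index is positive, querying nothing is optimal, so assume otherwise.

*Existence of $w$.* The middle term of (6) is continuous in $w$, positive for $w<1$, and zero at $w=1$. The right term is nondecreasing and right-continuous, and its left limit is the left term. It vanishes for small $w$, because positive costs force $\sigma_a<1$. The smallest $w$ satisfying the second inequality therefore exists, and it satisfies the first as well.

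*Comparison with sequential search.* By Proposition 1, the optimal value depends on costs only through their means. Weitzman's (1979) theorem says that $\mathrm{OPT}^{(\infty)}$ is attained by querying the boxes of positive index in decreasing order of index, and stopping once the best value is at least the next index. Let $\tau$ be the last box this rule queries, and put $\chi=\xi_\tau$. The budget policy loses to this rule in two ways.

If $\chi\in[B_{j-1},B_j)$, the budget policy sees every output that the sequential rule sees. It also pays for the boxes $a>\tau$ with $\xi_a<B_j$. Given $\tau$ and $\chi$, their expected cost is at most $(B_j-C_\tau)^+\le B_j-\chi$.

If $\chi\ge B_L$, the budget policy queries exactly the assigned boxes $1,\dots,n$, and $n<\tau$. Since $C_{n+1}>B_L$, the first inequality in (6) gives $\sigma_{n+1}\le1-w$. The extra utility of the sequential rule is at most
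$$\sigma_{n+1}+\sum_{a>n}\mathbb I\{\tau\ge a\}\big[(V_a-\sigma_a)^+-c_a\big].$$
Given the points $\xi$ and the event $\tau>n$, each summand has mean zero. This is the amortization of Kleinberg et al. (2016).

The expected loss is therefore at most $\mathbb E\psi(\chi)$, where $\psi(z)=B_j-z$ on $[B_{j-1},B_j)$ and $\psi(z)=1-w$ for $z\ge B_L$.

*A hazard bound.* Let $z<B_L$ lie in $[C_{a-1},C_a)$. The second inequality in (6) gives $1-\sigma_a\le w$, so
$$\bar c_a=\mathbb E(V_a-\sigma_a)^+\le w\,\mathbb P(V_a>\sigma_a).$$
The sequential rule stops at $a$ whenever it reaches $a$ and $V_a>\sigma_a$. The density $\rho$ of $\chi$ thus satisfies
$$\rho(z)=\frac{\mathbb P(\tau=a)}{\bar c_a}\ge\frac{\mathbb P(\tau\ge a)}w\ge\frac{\mathbb P(\chi>z)}w.\tag{12}$$

*A potential.* On $[B_{j-1},B_j)$, define
$$\Gamma(z)=\psi(z)+w\big(e^{(z-B_{j-1})/w}-1\big).$$
Put $k=L-j+1$. By (5), $\Gamma$ equals $b_k(w)$ at the left endpoint and tends to $b_{k-1}(w)$ at the right endpoint. Hence $\Gamma$ extends continuously to $[0,B_L]$, with $\Gamma(0)=b_L(w)$ and $\Gamma(B_L)=1-w$. Also $\Gamma\ge\psi$, and $\Gamma'=(\Gamma-\psi)/w$ between breakpoints. By (12), almost everywhere on $[0,B_L]$,
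$$\frac d{dz}\Big[\mathbb P(\chi>z)\Gamma(z)+\int_0^z\psi\rho\Big]=(\Gamma(z)-\psi(z))\Big(\frac{\mathbb P(\chi>z)}w-\rho(z)\Big)\le0.$$
Comparing $z=B_L$ with $z=0$ gives $\mathbb E\psi(\chi)\le b_L(w)\le\gamma_L$.

**Part (ii).** The maximum in (5) is attained at some $w\in(0,1)$, because $0<b_L(w)\le w\log(1/w)$ on that interval. Fix this $w$. Take $A$ boxes with Bernoulli($p$) values and deterministic cost $c=wp$. All indices equal $1-w$, and
$$\mathrm{OPT}^{(\infty)}=(1-w)\big(1-(1-p)^A\big).$$

Let $l_k$ be one minus the optimal utility with $k$ rounds and an unlimited supply of such boxes. Then $l_0=1$ and
$$l_k=\min_{n\ge0}\{wpn+(1-p)^nl_{k-1}\}.$$
Put $w'=wp/(-\log(1-p))$ and $h=-n\log(1-p)$, so that $wpn=w'h$. By induction on $k$,
$$l_k\ge\min_{h\ge0}\big\{w'h+e^{-h}(w'+b_{k-1}(w'))\big\}=w'+b_k(w').$$
Consequently,
$$0\le\mathrm{OPT}^{(L)}\le1-w'-b_L(w').\tag{13}$$
As $p\to0$, the right side tends to $1-w-\gamma_L$. Choose $p$ small and then $A$ large.

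**Part (iii).** Let $x_t=t$. In each context, replace one box of the previous instance by a *sure* box with cost $c$ and constant value $1-w+c$. Its index is also $1-w$. Choose its identity uniformly and independently across contexts. The oracle earns at least $1-w$ in each period by querying that box.

Fix a period and condition on the past, which is independent of the current identity. If the learner makes more than $1/c$ queries in expectation, its expected utility is negative.

Otherwise, let $n_0=\lceil\sqrt A\rceil$, and order the queries by round and then by label. The learner makes more than $n_0$ queries with probability at most $1/(cn_0)$. Up to and including the batch containing the sure box, its choices can be coupled with its choices in the all-Bernoulli instance, which are independent of the identity. So the sure box is among the first $n_0$ queries with probability at most $n_0/A$. In total, it is queried with probability at most
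$$\epsilon_A=\frac{n_0}A+\frac1{cn_0}.$$

A policy for the all-Bernoulli instance can simulate the learner by drawing an identity privately and reporting the constant value for that box. It pays the same costs, and it loses reward only if that box is queried. By (13), in both cases the learner's expected utility is at most $1-w'-b_L(w')+\epsilon_A$.

For $p$ small and then $A$ large, the expected regret is at least $\gamma_L-\varepsilon$ in every period. Some fixed choice of identities has total regret at least the average.

**Asymptotics.** Let $F(y)=\log(1+y)$, and let $F^L$ be its $L$-fold iterate. For each $y>0$, the iterates decrease to zero. Since $1/F(y)-1/y\to1/2$ as $y\to0$, we have $LF^L(y)\to2$.

Now $b_L(w)=wF^L(1/w-1)$, so $\liminf L\gamma_L\ge2w$ for every $w<1$. Concavity gives $w\log(1+y/w)\le F(y)$ for $w\le1$, so $\gamma_L\le F^L(1)$. Hence $L\gamma_L\to2$. ∎

## Appendix C. Regret under Unknown Reward Function

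**Proof of Lemma 1.**

(a) The function $H$ is piecewise linear and 1-Lipschitz, with $0\le H(s)\le1-s$. Its greatest convex minorant is therefore piecewise linear, nonnegative and zero at $s=1$. By convexity it is nonincreasing. The line $H(0)-s$ lies below $H$, so
$$\widetilde G(s)\ge H(0)-s\ge\widetilde G(0)-s.$$
All slopes of $\widetilde G$ thus lie in $[-1,0]$. Minus its right derivative is the tail function of the required law.

(b) Locating $g(x)$ among $e_0(u)\le\dots\le e_J(u)$ shows that
$$
\begin{aligned}
g(x)&\le e_0(u)+\sum_{j<J}d_j(u)\,\mathbb I\{g(x)>e_j(u)\}+\mathbb I\{g(x)>e_J(u)\}\\
&\le e_0(u)+\sum_{j<J}d_j(u)\,\mathbb I\{u<s_j\}+\beta(u,g).
\end{aligned}
$$
It remains to show that
$$\Lambda(s):=\int_s^1\Big[e_0(u)+\sum_{j<J}d_j(u)\,\mathbb I\{u<s_j\}\Big]du\le H(s)+7\eta.$$
If $s\ge s_j$ for all $j$, this follows from the term $j=0$ in (8).

Otherwise, let $i$ be the largest index with $s<s_i$. Then $s_i>0$, so $\int_{s_i}^1d_i=7\eta2^{i+1}$. The terms with $j>i$ vanish on $[s,1)$. Therefore
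$$\Lambda(s)\le\int_s^1e_{i+1}(u)\,du-\int_{s_i}^1d_i(u)\,du=\int_s^1e_{i+1}(u)\,du-7\eta2^{i+1}\le H(s).$$

(c) We have $\sum_jd_j\le1$, so $0\le\beta\le2$. By the definition of the quantiles, $P_{k(u)}(g(x)>e_j(u))<2^{-j}$. Hence
$$\int_0^1\mathbb E_{P_{k(u)}}\beta\,du\le\sum_{j<J}2^{-j}\int_{s_j}^1d_j(u)\,du+2^{-J}\le14J\eta+4\eta.\qquad∎$$

**Proof of Lemma 2.** Write $\langle\cdot\rangle=\int_0^1\mathbb E_{(f,g)\sim P_{k(u)}}[\cdot]\,du$. The ratio $\Phi'/\Phi$ is the $\pi$-average of the geometric mean over $k$ of the growth factors of $Z(f,k)$. The arithmetic-geometric mean inequality, followed by Jensen's inequality within each cell, gives
$$\Phi'/\Phi\le\langle e^X\rangle.$$

Call the three terms of (9) $X_1$, $X_2$ and $X_3$. Since $h_j\le2^j$ and $m$ has mass at most one,
$$|X_1|\le z\le\tfrac12,\qquad|X_2|\le\tfrac9{32}\,y(f),\qquad0\le X_3\le\tfrac1{16}.$$
Thus $X\le1$ and $e^X\le1+X+X^2$. It follows that
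$$\log(\Phi'/\Phi)\le\sum_{i=1}^3\langle X_i+3X_i^2\rangle.\tag{14}$$

*First term.* If the box is not queried, both $X_1$ and $O$ vanish. Otherwise, let $m'$ be the restriction of $m$ to $\{H>0\}$. Fix $s$ with $H(s)>0$ and write $j=j(s)$.

Under $P_{k(u)}$, the function $h_j$ has mean one, is at most $2^j$, and is supported on $\{g(x)\ge e_j(u)\}$. Also $k(u)/K>u$, and the marginal law of $f$ is $\pi$. Therefore
$$\mathbb E_{P_{k(u)}}[h_j\,g(x)]\ge e_j(u),$$
$$\mathbb E_{P_{k(u)}}\big[h_j\,\mathbb I\{f(x,\omega)\ge k(u)/K\}\big]\le\min\big\{1,\ 2^j\pi(f(x,\omega)>u)\big\}.$$
Integrate both inequalities over $u\in[s,1)$. The first right side integrates to $H(s)+7\eta2^j$. In the second, use the bound $1$ for $u<U$ and the other bound for $u\ge U$. By (7), the integral is at most
$$(U-s)^++2^j\,\mathbb E_\pi(f(x,\omega)-U)^+\le(U-s)^++4\eta2^j.$$
Fubini's theorem now gives
$$\langle X_1\rangle\le\eta\int\big[(U-s)^+-H(s)-3\eta2^{j(s)}\big]\,m'(ds).$$
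By Cauchy–Schwarz and $\mathbb E_{P_{k(u)}}h_j^2\le2^j$,
$$\langle X_1^2\rangle\le\langle z^2\rangle\le\eta^2\int2^{j(s)}\,m'(ds).$$
Combining the two bounds,
$$\langle X_1+3X_1^2\rangle\le-\eta\int\big[H(s)-(U-s)^+\big]\,m'(ds)\le-\eta\,O.$$
The last step uses $\widetilde G\le H$. In particular, the integrand of $O$ is nonpositive where $H=0$.

*Second term.* By (7), $\mathbb E_\pi y=4\eta\iota$. Also $f(x,\omega)=U+y(f)$ whenever $y(f)>0$. Thus
$$\langle X_2\rangle=\eta\iota(r-U)-\tfrac14\mathbb E_\pi y^2+4\eta^2\iota.$$
Since $3(9/32)^2<1/4$,
$$\langle X_2+3X_2^2\rangle\le-\eta\iota(U-r)+4\eta^2.$$

*Third term.* By Lemma 1(c),
$$\langle X_3+3X_3^2\rangle\le\eta(1+6\eta)\langle\beta\rangle\le\tfrac{19}{16}(14J+4)\eta^2\le(17J+5)\eta^2.$$
Substituting the three bounds into (14) completes the proof. ∎

**Proof of Proposition 2.** Fix the box and omit $a$. For each $k$, let $g_k^\circ\in\mathcal P$ be a $\zeta$-approximation of $x\mapsto\mathbb P(V_t\ge k/K+\zeta\mid x_t=x)$. We have $\Phi_1=1$. Keeping only the weights $w(f^\circ,k,g_k^\circ)$ in the definition of $\Phi$ gives
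$$\log\Phi_{T+1}\ge-\log N+\sum_{t=1}^T\int_0^1X_t(u,f^\circ,g^\circ_{k(u)})\,du.\tag{15}$$

*The correct hypotheses do not lose.* By Theorem 1, the stakes $z_t$ are conditionally independent of $\omega_t$, and they are nonnegative. Since $f^\circ\ge\mu^*-\zeta$,
$$\mathbb P\big(f^\circ(x_t,\omega_t)\ge k/K\mid x_t\big)\ge\mathbb P(V_t\ge k/K+\zeta\mid x_t)\ge g_k^\circ(x_t).$$
So the first term of (9) has nonnegative expectation at $(f^\circ,g^\circ_{k(u)})$.

Given all outputs of the period, $y_t(f^\circ)$ is determined and $r_t$ has mean $V_t\ge f^\circ(x_t,\omega_t)$. So the second term has expectation at least $\eta\,\mathbb Ey_t(f^\circ)$. For the same reason, $\mathbb E[\iota_t(U_t-r_t)]=\mathbb E[\iota_t(U_t-V_t)]$.

Put $\beta_t^\circ=\int_0^1\beta_t(u,g^\circ_{k(u)})\,du$. Combining (15) with Lemma 2, taking expectations and dividing by $\eta$ yields
$$\sum_{t=1}^T\mathbb E\big[\beta_t^\circ+O_t+\iota_t(U_t-V_t)+y_t(f^\circ)\big]\le\frac{\log N}\eta+(17J+9)\eta T.\tag{16}$$

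*Bounding $\delta_t$.* Since $k(u)/K\le u+\eta$, we have
$$g^\circ_{k(u)}(x_t)\ge\mathbb P(V_t\ge u+\eta+\zeta\mid x_t)-\zeta.$$
Integration gives $\int_s^1g^\circ_{k(u)}(x_t)\,du\ge G_t(s)-\eta-2\zeta$. By Lemma 1(b), the convex function $G_t-(\beta^\circ_t+8\eta+2\zeta)$ lies below $H_t$. It therefore lies below $\widetilde G_t$, and
$$\delta_t\le\beta_t^\circ+8\eta+2\zeta.$$

*Bounding the score error.* The quantity $(U_t-V_t)^+$ vanishes when $U_t=0$. Hence
$$
\begin{aligned}
\mathbb I\{a\in D_t\}(U_t-V_t)^+&=\iota_t(U_t-V_t)+\iota_t(V_t-U_t)^+\\
&\le\iota_t(U_t-V_t)+y_t(f^\circ)+\zeta.
\end{aligned}
$$
Substituting the last two bounds into (16) proves the proposition. ∎

**Proof of Proposition 3.** Write $y'(g)=(g(x)-\kappa)^+$. If $\iota'=1$, then $\mathbb E_\lambda y'=4\eta$. The calculation for $X_2$ above, with $1-c$ in place of $r$, gives
$$\mathbb E_\lambda[X'+X'^2]\le-\eta(c-\tilde c)+4\eta^2.$$
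If $\iota'=0$, the same expectation is at most $4\eta^2+4\eta^3\le5\eta^2$. In both cases,
$$\log\mathbb E_\lambda e^{X'}\le-\eta\iota'(c-\tilde c)+5\eta^2.$$

Let $g^\circ$ be a $\zeta$-approximation of $1-\bar c_a$. By Theorem 1, $\iota'_t$ is conditionally independent of $c_t$. Therefore
$$\mathbb EX'_t(g^\circ)\ge\eta\,\mathbb E(g^\circ(x_t)-\kappa_t)^+\ge\eta\,\mathbb E(\tilde c_t-\bar c_a(x_t))^+-\eta\zeta.$$
The final normalized weight of $g^\circ$ is at most one, so
$$\sum_tX_t'(g^\circ)-\log|\mathcal P|\le\sum_t\log\mathbb E_{\lambda_t}e^{X'_t}.$$
Finally, $\kappa_t=0$ implies $c_t-\tilde c_t\le0$, so $\mathbb I\{a\in S_t\}(c_t-\tilde c_t)\le\iota_t'(c_t-\tilde c_t)$. Taking expectations and dividing by $\eta$ gives the claim. ∎

**Proof of Theorem 3.** Sum (4) over $t$ and apply Propositions 2 and 3 to each box. Each box contributes at most
$$\frac{2\log N}\eta+(17J+22)\eta T+4\zeta T.$$
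Since $J\ge4$, we have $17J+22\le23J\le23\log_2(1/\eta)$. This proves the first bound.

If the stated choice of $\eta$ is below $1/32$, the second bound follows by substitution, because $\log_2(1/\eta)=O(\log T)$. Otherwise $\log N\ge T\log T/1024$. The second bound then follows from $\mathrm{Reg}_T\le5AT$, which holds because each of the five terms in (4) is at most one. ∎

## Appendix D. Proof of Theorem 4

We adapt the change-of-measure argument of Auer et al. (2002). Put
$$n=\Big\lfloor\frac T{AM}\Big\rfloor\ge\max\Big\{A,\frac T{2AM}\Big\},\qquad\Delta=\sqrt{\frac A{250n}}\le\frac14.$$
The contexts are pairs $(j,i)\in[M]\times[A]$, and we call $j$ the block. Each context appears $n$ times in the first $nAM$ periods. Later periods have nonnegative expected regret and are ignored.

Draw $\theta_{aj}$ independently and uniformly from $[A]$. Box $a$ is *good* in context $(j,i)$ if $\theta_{aj}=i$. Its output is Bernoulli with mean $1/2+\Delta$ where it is good, and with mean $1/2$ elsewhere. The value and the rating both equal the output, and costs are zero. Assumption 1 holds with $\mathcal P$ consisting of the $A^M$ possible mean functions and the constants $0$ and $1$.

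A context has a good box with probability at least $1-1/e>0.63$. We show that in each block, the expected number of queries to good boxes is at most $nA/2$.

Fix a block $j$. It has $nA$ periods, so at most $A/5$ boxes are queried more than $5n$ times in it. Each box is good in only $n$ of these periods. These boxes therefore account for at most $nA/5$ good queries.

Every other good query is among the first $5n$ queries of its box in the block. Fix a box $a$ and all parameters except $\theta_{aj}$. Let $R_i\le n$ count those of its first $5n$ queries in the block that occur in context $(j,i)$. Let $\mathbb P_i$ be the law when $\theta_{aj}=i$, and let $\mathbb P_0$ be the law when $a$ is nowhere good in block $j$.

Stop the history at the $5n$-th query of $a$ in the block, if it occurs. Then $R_i$ is determined by the stopped history. For the stopped laws,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0R_i\le4\Delta^2\,\mathbb E_0R_i.$$
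Pinsker's inequality gives $\mathbb E_iR_i\le\mathbb E_0R_i+n\sqrt{2\Delta^2\mathbb E_0R_i}$. Since $\sum_iR_i\le5n$, Jensen's inequality yields
$$\frac1A\sum_i\mathbb E_iR_i\le\frac{5n}A+n\sqrt{\frac{10\Delta^2n}A}\le\frac n{10}+\frac n5.$$
Summing over boxes and adding $nA/5$ gives at most $nA/2$ good queries per block.

The regret averaged over $\theta$ is therefore at least
$$0.13\,\Delta\,nAM\ge\frac{0.13}{\sqrt{500}}\,A\sqrt{MT}\ge\frac{A\sqrt{MT}}{200}.$$
Some fixed $\theta$ has at least this regret. ∎
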